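\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\journal{}

\begin{document}
\begin{frontmatter}

\title{How much can input/output delays improve optimal $\Htwo$ model approximation?}
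\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much $\Htwo$ accuracy can be gained by adding input/output delays to an $n^{th}$ order approximation of a stable rational system of order $N>n$. Firstly, it is proved that the delays divide the optimal error by at most $(CN/n)^{n-1/2}$, whatever the poles, the delay values and the numbers of inputs and outputs. Single-input single-output (SISO) examples show that this is sharp up to the absolute constant $C$. Secondly, when only the inputs or only the outputs are delayed, the largest gain is shown to be $\kappa_n\big((1+o(1))N\big)^{n-1/2}$ as $N/n\to\infty$, uniformly in $n$, with an explicit $\kappa_n$. For $n=1$, it is asymptotic to $\pi\sqrt N$. Finally, in the SISO case, the gain over delay-free models of any order $m$ with $n\le m<N$ is at most $(CN/m)^{n-1/2}$, with the same exponent attained when $N/m$ is large.
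\end{abstract}

\end{frontmatter}

\section{Introduction}

A reduced order model often spends many of its states imitating a time lag. It is then natural to give it delays on its inputs and outputs. For the $\Htwo$ criterion, such models were studied by Halevi~\cite{halevi} by means of Lyapunov equations. Pontes Duff, Poussot-Vassal and Seren~\cite{source} extended the interpolatory optimality conditions of~\cite{gab} to this structure and derived an algorithm from them. On an example of order $20$, they report that four states and a delay do better than six states, though not better than seven. Later work gives optimality conditions for other structures, including state delays~\cite{mbg}, and gradient methods for general delay models~\cite{pm}. These works characterize or compute the approximation. They do not bound what the delays can gain.

On the approximation theory side, Glover, Lam and Partington~\cite{glp1,glp2} obtained optimal convergence rates for the rational approximation of a fixed system $e^{-\tau s}\HH(s)$. In $\Htwo$, the error at order $N$ decays like $N^{1/2-r}$, where $r$ is the relative degree of $\HH$. This is the closest earlier work, and it suggests the exponent found below. However, its constants depend on $\HH$ and $\tau$. In model reduction both are chosen after $N$, and their poles, zeros and delays may lie on any number of time scales. Lower bounds for delay-free $\Htwo$ approximation are given in~\cite{bcq,bbccz}. No bound on the benefit of delays in terms of the orders alone seems to be available.

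In this paper, the largest possible ratio between the optimal delay-free error and the optimal error with delays is studied, for stable systems of order $N$ and approximations of order $n<N$. Since both errors can be arbitrarily small, even its finiteness requires a proof. The main contribution is that this ratio lies between $(cN/n)^{n-1/2}$ and $(CN/n)^{n-1/2}$, with absolute constants $c$ and $C$. When the delays act on one side only, which includes the SISO case, it is asymptotic for each fixed $n$ to
\begin{equation}\label{eq:kappa}
\kappa_nN^{n-1/2},\qquad \kappa_n=\frac{\pi^n}{2^{n-1}(n-1)!}\binom{2n-2}{n-1},
\end{equation}
as $N\to\infty$. For SISO systems, delay-free competitors of a larger order are also treated. The upper bounds hold for every model with the structure of~\cite{source}, so they limit any improvement of the algorithm proposed there.

Section~\ref{sec:not} fixes the notations and states the problem. Section~\ref{sec:pre} establishes the frequency-domain estimates on which the proofs rest. Section~\ref{sec:main} derives the upper bounds, builds the matching examples and gathers them in the main theorem. Two academic applications are given in Section~\ref{sec:app}, and Section~\ref{sec:con} concludes.

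\section{Notations and problem statement}\label{sec:not}

\paragraph{Notations}
The symbol $|\cdot|$ stands for the Euclidean or Frobenius norm, and also for the Lebesgue measure of a set. For $\sigma\in\R$, let
\[
\|\HH\|_\sigma^2=\frac1{2\pi}\int_\R|\HH(\sigma+i\omega)|^2d\omega ,
\]
so that $\|\cdot\|=\|\cdot\|_0$ is the $\Htwo$ norm. The orthogonal projections of $L^2(i\R)$ on $\Htwo$ and on its complement are $P_+$ and $P_-$. Let $\Rat_k$ be the set of real, stable, strictly proper rational $n_y\times n_u$ transfer functions of McMillan degree at most $k$. As in~\cite{source}, a \emph{delay model of order $n$} is
\[
\HH_d(s)=\diag(e^{-s\gamma_1},\dots,e^{-s\gamma_{n_y}})\,\HH(s)\,\diag(e^{-s\tau_1},\dots,e^{-s\tau_{n_u}}),
\]
with $\HH\in\Rat_n$ and $\gamma_j,\tau_l\ge0$. An \emph{all-pass} function is a real stable scalar rational function of modulus one on $i\R$.

The energy that cannot be confined to a frequency set of measure $2\Omega$ is denoted by
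\[
\T_\Omega(\HH)^2=\inf_{|E|\le2\Omega}\ \frac1{2\pi}\int_{\R\setminus E}|\HH(i\omega)|^2d\omega .
\]
It is nonincreasing in $\Omega$. The Legendre polynomial $L_{n-1}$ satisfies $\int_{-1}^1L_{n-1}^2=2/(2n-1)$, and its leading coefficient is $\ell_n=2^{1-n}\binom{2n-2}{n-1}\in[1,2^{n-1}]$. Thus $\kappa_n=\pi^n\ell_n/(n-1)!\ge n^{1-n}$.

A realization $(\A,\B,\CC)$ with $\A$ stable is \emph{output-normal} if $\A+\A^T+\CC^T\CC=0$. Every minimal stable realization is similar to such a one, and $x\mapsto\CC e^{\A t}x$ is then an isometry into $L^2(\R_+)$. Finally, $C$ denotes an absolute constant and $C_\eta$ a constant depending on $\eta$ only. Both may change from line to line.

\paragraph{Problem statement}
For $\G\in\Rat_N$, let
\[
e_m(\G)=\inf_{\K\in\Rat_m}\|\G-\K\|,\qquad d_n(\G)=\inf_{\HH_d\text{ of order }n}\|\G-\HH_d\| .
\]
The second quantity is the optimal value of Problem~2.1 of~\cite{source}. Clearly $d_n\le e_n$.

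\begin{prob}{\bf (Largest $\Htwo$ gain due to the delays)}\label{pb}
Given $N>n\ge1$, find the least $\Gamma_{io}(N,n)$ such that
\[
e_n(\G)\le\Gamma_{io}(N,n)\,d_n(\G)
\]
for all $n_u,n_y$ and all $\G\in\Rat_N$.
\end{prob}

The corresponding constant is denoted by $\Gamma_i$ when only input delays are allowed, and by $\Gamma_s$ when $n_u=n_y=1$. By transposition, $\Gamma_i$ is also the constant for output delays only. One has $1\le\Gamma_s\le\Gamma_i\le\Gamma_{io}$.

\section{Preliminary results}\label{sec:pre}

The first result says that $N$ states can reproduce a delay $\theta$ only on a frequency set of measure $2\pi N/\theta$. Its proof applies the averaging argument of Berezin and of Li and Yau~\cite{ly} to a truncated Hankel operator.

\begin{prop}{\bf (Distance to a delayed system)}\label{prop:tail}
Let $\G\in\Rat_N$ and $\HH\in\Htwo$ have a single input, and let $\theta>0$. Then
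\[
\|\G-e^{-\theta s}\HH\|\ge\T_{\pi N/\theta}(\HH).
\]
\end{prop}

\begin{proof}
Let $g(t)=\CC e^{\A t}\bb$ and $f(t)$ be the impulse responses of $\G$ and $e^{-\theta s}\HH$. Let $(\phi_k)$ be an orthonormal basis of the subspace of $L^2(0,\theta)$ spanned by the components of $e^{\A x}\bb$. It has at most $N$ elements. For every $y\ge0$, the components of $x\mapsto g(x+y)$ lie in this subspace. Hence
\begin{align*}
\theta\|\G-e^{-\theta s}\HH\|^2&\ge\int_0^\infty\!\!\int_0^\theta|f(x+y)-g(x+y)|^2dx\,dy\\
&\ge\int_0^\infty\Big(\int_0^\theta|f(x+y)|^2dx-\sum_k\Big|\int_0^\theta f(x+y)\overline{\phi_k(x)}\,dx\Big|^2\Big)dy .
\end{align*}
As $f$ vanishes on $(0,\theta)$, the first term integrates to $\theta\|\HH\|^2$. By Plancherel's theorem, the second one integrates to at most $\frac{\theta}{2\pi}\int w(\omega)|\HH(i\omega)|^2d\omega$, where
\[
w(\omega)=\frac1\theta\sum_k\Big|\int_0^\theta\phi_k(x)e^{-i\omega x}dx\Big|^2 .
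\]
Bessel's inequality gives $0\le w\le1$, and Plancherel's theorem gives $\int w\le2\pi N/\theta$. Under these two constraints, $\int w|\HH|^2$ is largest for the indicator function of a set of measure $2\pi N/\theta$.
\end{proof}

Next, a rational function is bounded near the imaginary axis by its energy outside an arbitrary frequency set. This is an inequality of Remez type, and the compression step in its proof is classical (see~\cite{be} for such inequalities). For $\Omega>0$ and $0<\eta\le1/4$, set
\begin{equation}\label{eq:M}
\alpha=\frac1{\eta\Omega},\qquad M=\sqrt{\pi(2n-1)}\;\ell_n\Big(\frac{\Omega}{1-2\eta}\Big)^{n-1/2}.
\end{equation}

\begin{prop}{\bf (Pointwise estimate)}\label{prop:remez}
Let $\HH=p/q$, where $q(s)=\prod_{k=1}^n(s-\lambda_k)$, $\re\lambda_k<0$, and $p$ is a vector polynomial of degree at most $n-1$. Let $|E|\le2\Omega$ and $s=\sigma+iy$ with $|\sigma|\le\eta\Omega/2$. Then
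\[
|p(s)|^2\le M^2\prod_{k=1}^n\big(1+\alpha|s-\lambda_k|\big)^2\ \frac1{2\pi}\int_{|\omega-y|\le\Omega/\eta,\ \omega\notin E}|\HH(i\omega)|^2d\omega .
\]
\end{prop}

\begin{proof}
First, for real $x_1,\dots,x_{n-1}$ and a set $X\subset\R$ of finite measure,
\begin{equation}\label{eq:leg}
\int_X\prod_j(x-x_j)^2dx\ge\frac{2}{(2n-1)\ell_n^2}\Big(\frac{|X|}2\Big)^{2n-1}.
\end{equation}
Indeed, the map $x\mapsto|X\cap(-\infty,x]|$ does not increase distances, and it sends the Lebesgue measure of $X$ to that of $[0,|X|]$. On an interval, the monic Legendre polynomial has the least $L^2$ norm.

By summing over the components and translating, one may assume that $p$ is scalar, $y=0$ and $p(s)\neq0$. Let $S=\{\eta\Omega\le|\omega|\le\Omega/\eta\}\setminus E$, and put
\[
z(\omega)=\frac1{i\omega-s},\qquad x(\omega)=-\im z(\omega)=\frac{\omega}{\omega^2+\sigma^2}.
\]
By Taylor's formula at $s$, $z^{n-1}p(i\omega)/p(s)$ is a monic polynomial of degree $n-1$ in $z$. Its modulus is at least $\prod_j|x-x_j|$, where the $-x_j$ are the imaginary parts of its roots. Moreover $|x'|\le|z'|=|z|^2$. Therefore
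\begin{equation}\label{eq:change}
\int_S|p(i\omega)|^2|z|^{2n}d\omega\ge|p(s)|^2\int_{x(S)}\prod_j(x-x_j)^2dx .
\end{equation}
The odd function $x$ is positive, decreasing and convex for $\omega\ge\eta\Omega\ge2|\sigma|$. So $|x(S)|$ is smallest for $E=\{\eta\Omega\le|\omega|\le(1+\eta)\Omega\}$, and
\[
\frac{|x(S)|}2\ge\frac1\Omega\Big(\frac{1+\eta}{(1+\eta)^2+\eta^2/4}-\eta\Big)\ge\frac{1-2\eta}\Omega .
\]
Finally, $|z|\le\alpha$ on $S$, so that $|q(i\omega)||z|^n\le\prod_k(1+\alpha|s-\lambda_k|)$ there. Writing $p=q\HH$ on the left of~\eqref{eq:change} and using~\eqref{eq:leg} on the right gives the result.
\end{proof}

\begin{cor}{\bf (Estimates on vertical lines)}\label{cor:line}
With the same assumptions, let $\Pi(s)=\prod_k(\alpha+|s-\lambda_k|^{-1})$ and $\T=\T_\Omega(\HH)$. Then $|\HH(s)|\le M\T\,\Pi(s)$ and, for every measurable $J\subset\R$,
\begin{equation}\label{eq:local}
\int_J|\HH(\sigma+iy)|^2dy\le M^2\T^2\sup_{\omega\in\R}\int_{y\in J,\ |y-\omega|\le\Omega/\eta}\Pi(\sigma+iy)^2dy .
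\end{equation}
In particular,
\begin{equation}\label{eq:line}
\|\HH\|_\sigma\le\frac{M\T}\eta\prod_{k=1}^nu_k^{1-\frac1{2n}},\qquad u_k=\alpha+\frac1{|\sigma-\re\lambda_k|}.
\end{equation}
\end{cor}

\begin{proof}
The first two statements follow from Proposition~\ref{prop:remez}, Fubini's theorem and an infimum over $E$. For the last one, choose $j$ with $u_j$ largest, and bound each other factor of $\Pi$ by $u_k$. Then use
\[
\frac1{2\pi}\int_{|y-\omega|\le\Omega/\eta}\Big(\alpha+\frac1{|\sigma+iy-\lambda_j|}\Big)^2dy\le\frac{2\alpha}{\pi\eta^2}+\frac1{|\sigma-\re\lambda_j|}\le\frac{u_j}{\eta^2}
\]
and $u_j\ge\prod_ku_k^{1/n}$.
\end{proof}

The last preliminary result builds rational approximations of a delayed SISO system. Powers of all-pass functions are a standard tool for this purpose~\cite{mp}. Here they only supply the poles, and the numerator is obtained by projection.

\begin{prop}{\bf (Approximation with prescribed poles)}\label{prop:proj}
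Let $\HH=p/q\in\Rat_n$ be scalar, with $q$ real, stable and of degree $n$, and let $\HH^\sharp(s)=p(-s)/q(s)$. Let $\Theta$ be all-pass of degree at most $k$. Then some $\K\in\Rat_{n+k}$ satisfies
\begin{equation}\label{eq:proj}
\|e^{-s}\HH-\K\|=\|P_-(e^s\Theta\HH^\sharp)\| ,
\end{equation}
which is the $L^2(0,1)$ norm of the impulse response of $\Theta\HH^\sharp$. Moreover, let $U\subset\R$ be a finite union of disjoint bounded intervals. Let $\Lambda$ consist of one arc in the right half-plane for each of them, joining its endpoints on $i\R$. Then
\begin{equation}\label{eq:contour}
\|e^{-s}\HH-\K\|\le\Big(\frac1{2\pi}\int_{\R\setminus U}|\HH(i\omega)|^2d\omega\Big)^{1/2}+\frac1{2\pi}\int_\Lambda\frac{|e^s\Theta\HH^\sharp|}{\sqrt{2\re s}}\,|ds| .
\end{equation}
\end{prop}

\begin{proof}
The function $\Phi(s)=\Theta(s)q(-s)/q(s)$ is all-pass, and $\Htwo\ominus\Phi\Htwo$ consists of the strictly proper rational functions having the denominator of $\Phi$. Let $\K$ be the projection of $e^{-s}\HH$ on this space. It is real, and the error is
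\[
\big\|P_+\big(\Phi(-s)e^{-s}\HH(s)\big)\big\|=\big\|P_+\big(e^{-s}\Theta(-s)p(s)/q(-s)\big)\big\| .
\]
Changing $s$ into $-s$ gives~\eqref{eq:proj}. Now split $Y=e^s\Theta\HH^\sharp$ into its restrictions to $iU$ and to the rest of the axis, where $|Y|=|\HH|$. By Cauchy's theorem, the inverse transform of the first part is $\frac1{2\pi i}\int_\Lambda e^{st}Y(s)ds$. The norm of $e^{st}$ in $L^2(-\infty,0)$ is $(2\re s)^{-1/2}$, so Minkowski's inequality yields~\eqref{eq:contour}.
\end{proof}

\section{Approximation with multiple I/O delays: the largest $\Htwo$ gain}\label{sec:main}

If a delay model is close to a system of order $N$, then Proposition~\ref{prop:tail} forces its energy to be concentrated in frequency, and Corollary~\ref{cor:line} limits the cost of removing its delays. The next three propositions carry this out. The two after them build the matching examples, and Theorem~\ref{th} gathers the conclusions.

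\begin{prop}{\bf (Removing input and output delays)}\label{prop:io}
Let $\G\in\Rat_N$ and let $\HH_d$ be any delay model of order $n<N$. Then some $\K\in\Rat_n$ satisfies
\[
\|\HH_d-\K\|\le10\sqrt n\,(540N/n)^{n-1/2}\,\|\G-\HH_d\| .
\]
\end{prop}

\begin{proof}
Write $\HH=\CC(s\I-\A)^{-1}\B$, with $\A\in\R^{n\times n}$ stable and of eigenvalues $\lambda_k$. For $\tau>0$, take $\eta=1/4$, $\Omega=\pi N/\tau$ and $\sigma_0=n/(4\tau)\le\eta\Omega/2$. The mean of $\log(\alpha+|\sigma+\re\lambda_k|^{-1})$ over $0<\sigma<\sigma_0$ is largest when $-\re\lambda_k=\sigma_0/2$. It is thus at most
\[
\log\Big(1+\frac{\alpha\sigma_0}2\Big)+\log\frac{2e}{\sigma_0}<\log\frac{26\tau}n .
\]
Hence some $\sigma(\tau)\in(0,\sigma_0)$ satisfies $\prod_k(\alpha+|\sigma(\tau)+\re\lambda_k|^{-1})\le(26\tau/n)^n$. Since $M\le\sqrt{\pi n}\,(4\Omega)^{n-1/2}$, inequality~\eqref{eq:line} gives, for all the entries of $\HH$ at once,
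\begin{equation}\label{eq:cut}
\|\HH_{jl}\|_{-\sigma(\tau)}\le4\sqrt{\pi n}\,(104\pi N/n)^{n-1/2}\,\T_{\pi N/\tau}(\HH_{jl}).
\end{equation}

Let $\PP_\sigma$ be the real spectral projector of $\A$ associated with $\re\lambda>-\sigma$, and put $\sigma(0)=\infty$, $\PP_\infty=\I$. Define $\K$ by keeping $\A$ and replacing the columns of $\B$ and the rows of $\CC$ as follows:
\begin{equation}\label{eq:absorb}
\bb_l\ \to\ e^{-\A\tau_l}\PP_{\sigma(\tau_l)}\bb_l,\qquad \cc_j\ \to\ \cc_j\PP_{\sigma(\gamma_j)}e^{-\A\gamma_j}.
\end{equation}
Fix an entry $(j,l)$ and let $\theta=\gamma_j+\tau_l$. If $\theta=0$, this entry is the same in $\K$ and in $\HH_d$. Otherwise, $\sigma=\min(\sigma(\gamma_j),\sigma(\tau_l))$ equals $\sigma(\tau)$ for some $0<\tau\le\theta$, and $\sigma\theta\le n/2$. For $t\in\R$, let
\[
h_1(t)=\cc_je^{\A t}\PP_\sigma\bb_l,\qquad h_2(t)=\cc_je^{\A t}(\I-\PP_\sigma)\bb_l .
\]
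The impulse response of $\K_{jl}$ is $h_1(t-\theta)$, $t>0$. Besides, $\HH_{jl}(-\sigma+i\omega)$ is the Fourier transform of $e^{\sigma t}(h_2\mathbf 1_{t>0}-h_1\mathbf 1_{t<0})$. Consequently,
\[
\|(\HH_d-\K)_{jl}\|^2=\int_{-\theta}^0|h_1|^2dt+\int_0^\infty|h_2|^2dt\le e^{2\sigma\theta}\|\HH_{jl}\|_{-\sigma}^2\le e^n\|\HH_{jl}\|^2_{-\sigma}.
\]
By Proposition~\ref{prop:tail}, $\T_{\pi N/\tau}(\HH_{jl})\le\T_{\pi N/\theta}(\HH_{jl})\le\|(\G-\HH_d)_{jl}\|$. It remains to insert~\eqref{eq:cut} and to sum over the entries, noting that $104\pi\sqrt e<540$ and $4\sqrt\pi\,e^{1/4}<10$.
\end{proof}

When the outputs are not delayed, an orthogonal projection can replace~\eqref{eq:absorb}. It leads to the exact constant.

\begin{prop}{\bf (Removing input delays)}\label{prop:in}
For $0<\eta\le1/4$ there is $R$ such that, for all $n\ge1$ and $N\ge Rn$,
\[
\Gamma_i(N,n)\le1+(1+3\eta)^{n+1}D,\qquad D=\kappa_n\Big(\frac N{1-2\eta}\Big)^{n-1/2}.
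\]
\end{prop}

\begin{proof}
Take an output-normal realization of $\HH$, and define $\K\in\Rat_n$ by replacing each column $\bb_l$ by $e^{\A^T\tau_l}\bb_l$. Columns with $\tau_l=0$ are unchanged. Consider another one and rescale time so that $\tau_l=1$. The new response is the orthogonal projection of the delayed one on $\{\CC e^{\A t}x\}$. So the squared error of this column is
\[
|\bb_l|^2-|e^{\A^T}\bb_l|^2=\int_0^1|f(t)|^2dt,\qquad f(t)=\CC e^{\A^Tt}\bb_l .
\]
Let $F$ be the Laplace transform of $f$, and $\HH_l$ the $l^{th}$ column of $\HH$. With $Z=(i\omega\I-\A)^{-1}$, one has $\CC^T\CC=Z^{-1}+Z^{-*}$. Hence $|F(-i\omega)|^2=\bb_l^T(Z+Z^*)\bb_l=|\HH_l(i\omega)|^2$. Taking $\Omega=\pi N$, Proposition~\ref{prop:tail} shows that $\T=\T_\Omega(F)$ is at most the norm of the $l^{th}$ column of $\G-\HH_d$. By summing over the columns and using the triangle inequality, it suffices to prove
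\begin{equation}\label{eq:goal}
\|f\|_{L^2(0,1)}\le(1+3\eta)^{n+1}D\,\T .
\end{equation}
Write $F=p/q$ as in Proposition~\ref{prop:remez} and put $r=\eta^2\Omega$. Note that $M=(n-1)!\sqrt{2n-1}\,D$.

\emph{Case 1: all the $\lambda_k$ lie within distance $r$ of some point $i\omega_0$.} On the disc $|s-i\omega_0|\le2r$, Proposition~\ref{prop:remez} gives $|p|\le M(1+3\eta)^n\T$. By Cauchy's inequalities, $|p^{(j)}|/j!\le M(1+3\eta)^n\T r^{-j}$ on the convex hull of the $\lambda_k$, where also $|e^{st}|\le1$ for $t\ge0$. Now $f(t)$ is the divided difference of $s\mapsto p(s)e^{st}$ at $\lambda_1,\dots,\lambda_n$. By the Hermite--Genocchi formula, it is bounded by the maximum of the $(n-1)^{th}$ derivative on this hull, divided by $(n-1)!$. Thus
\[
|f(t)|\le M(1+3\eta)^n\T\sum_{j=0}^{n-1}r^{-j}\frac{t^{n-1-j}}{(n-1-j)!}.
\]
In $L^2(0,1)$, the first term of the sum has norm $D/M$, and the norm of each further term is at most $2n/r$ times the previous one. This proves~\eqref{eq:goal} once $R$ is so large that $(1-2n/r)^{-1}\le1+3\eta$.

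\emph{Case 2: there is no such point.} Then every point of the line $\re s=n$ is at distance more than $r$ from some $\lambda_k$. For $R$ large, $n\le\eta\Omega/2$ and $u:=\alpha+1/n\le(1+\eta)/n$. On this line, $\Pi\le(\alpha+1/r)u^{n-1}\le C_\eta(n/N)u^n$. Also,
\[
\int_{|y-\omega|\le\Omega/\eta}\Pi(n+iy)^{3/2}dy\le u^{\frac32(n-1)}\int_{|y-\omega|\le\Omega/\eta}\Big(\alpha+\frac1{|n+iy-\lambda_1|}\Big)^{3/2}dy\le C_\eta u^{\frac32n-1}.
\]
Writing $\Pi^2=\Pi^{1/2}\Pi^{3/2}$ in~\eqref{eq:local} gives $\|F\|_n\le C_\eta(n/N)^{1/4}u^{n-1/2}M\T$. Since $(n-1)!\le e^{1-n}n^{n-1/2}$, it follows that
\[
\|f\|_{L^2(0,1)}\le e^n\|F\|_n\le C_\eta R^{-1/4}\sqrt n\,(1+\eta)^nD\,\T .
\]
The sequence $\sqrt n\,(1+\eta)^n(1+3\eta)^{-n}$ is bounded, so~\eqref{eq:goal} holds for $R$ large.
\end{proof}

\begin{prop}{\bf (Replacing a delay by additional states)}\label{prop:m}
If $\G\in\Rat_N$ is SISO and $n\le m<N$, then $e_m(\G)\le(CN/m)^{n-1/2}d_n(\G)$.
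\end{prop}

\begin{proof}
For $m<3n$, this follows from Proposition~\ref{prop:io}. Let $m\ge3n$ and let $\HH_d$ have order $n$. A zero delay needs no treatment, so after rescaling $\HH_d=e^{-s}\HH$, with $\HH=p/q$ as above. Take $\eta=1/4$ and $\Omega=\pi N$. Then $\T=\T_\Omega(\HH^\sharp)=\T_\Omega(\HH)\le\|\G-\HH_d\|$.

The poles are first covered in the manner of Cartan's lemma. Let $\rho=m/(3n)$. Let $U$ be the union of all the open intervals $J$ with $|J|<\rho\,\#\{k:\im\lambda_k\in J\}$. Any compact subset of $U$ is covered by finitely many of them, with each point in at most two. Hence $|U|\le2\rho n$. The set $U$ is symmetric and has at most $n$ components $(\omega_j-r_j,\omega_j+r_j)$, with $\sum r_j\le m/3$. Therefore
\[
\Theta(s)=\prod_j\Big(\frac{s-i\omega_j-r_j}{s-i\omega_j+r_j}\Big)^{\lceil r_j\rceil}
\]
is all-pass of degree at most $m/3+n\le m-n$. Let $\Lambda$ consist of the half-circles $s=i\omega_j+r_je^{i\varphi}$, $|\varphi|\le\pi/2$. On the $j^{th}$ one, the $j^{th}$ fraction has modulus $|\tan(\varphi/2)|\le e^{-\cos\varphi}$. Thus $|e^s\Theta|\le1$ on $\Lambda$. Also $\re s\le m/3\le\eta\Omega/2$ there.

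If $\omega\notin U$, the $k^{th}$ nearest of the numbers $\im\lambda_1,\dots,\im\lambda_n$ is at distance at least $\rho k/2$ from $\omega$. If $s\in\Lambda$, the nearer endpoint $\omega\notin U$ of its interval satisfies $|\im s-\omega|\le\re s$, so that $|\im\lambda-\omega|\le2|s-\lambda|$ for every pole $\lambda$. On $\Lambda$ and on $i(\R\setminus U)$, the $k^{th}$ nearest pole is therefore at distance at least $\rho k/4$, and its factor in $\Pi$ is at most $8/(\rho k)$. The product of these bounds is at most $\Pi_0=(24e/m)^n$.

By Corollary~\ref{cor:line}, the second term of~\eqref{eq:contour} is at most $CM\T\,\Pi_0\sum_j\sqrt{r_j}\le CM\T\,\Pi_0\sqrt{nm}$. For the first term, keep the factor of the nearest pole. For $y\notin U$,
\[
\Pi(iy)^2\le\Big(\frac{\rho\Pi_0}8\Big)^2\Big(2\alpha^2+2\sum_k|y-\im\lambda_k|^{-2}\Big).
\]
The integral in~\eqref{eq:local}, with $J=\R\setminus U$, is thus at most $C\rho n\,\Pi_0^2\le Cm\,\Pi_0^2$. Proposition~\ref{prop:proj} now provides $\K\in\Rat_m$ with
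\[
\|\HH_d-\K\|\le C\sqrt{nm}\,M\,\Pi_0\T\le(CN/m)^{n-1/2}\|\G-\HH_d\| ,
\]
and the triangle inequality concludes.
\end{proof}

The examples have $n$ very slow poles. These carry so much energy that a delay-free model of order $n$ must spend all its states on them, and has none left for the delay.

\begin{prop}{\bf (Slow poles)}\label{prop:slow}
Let $p$ be a real polynomial of degree at most $n-1$ with $p(0)\neq0$. Let the polynomial $v(t)$ be the impulse response of $V(s)=p(s)/s^n$, and let $\HH_\delta(s)=p(-s)/(s+\delta)^n$. Then
\[
\liminf_{\delta\to0^+}\ \dist(e^{-s}\HH_\delta,\Rat_n)\ge\|v\|_{L^2(0,1)} .
\]
\end{prop}

\begin{proof}
For $t>0$, the impulse response of $\HH_\delta$ is $h_\delta(t)=e^{-\delta t}v_\delta(t)$, where the polynomial $v_\delta$ tends to $(-1)^{n-1}v(-t)$. Use this formula for all real $t$. Consider a sequence $\delta\to0$ and models $\K_\delta\in\Rat_n$, with responses $f_\delta$, such that $\|e^{-s}\HH_\delta-\K_\delta\|$ is bounded. Then $w_\delta(t)=f_\delta(t)-h_\delta(t-1)$ is bounded in $L^2(\R_+)$.

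In $L^2(\R_+)$, $\delta^{n-1}w_\delta(t/\delta)$ tends to zero, and $\delta^{n-1}h_\delta(t/\delta-1)$ tends to $p(0)t^{n-1}e^{-t}/(n-1)!$. Hence $\delta^n\K_\delta(\delta s)\to p(0)/(s+1)^n$ in $\Htwo$. Write this function as $a_\delta/b_\delta$, with $\deg a_\delta<n$ and $b_\delta(s)=\prod_{k=1}^n(s-\mu_k)/(1-\mu_k)$, $\re\mu_k<0$. The coefficients of $b_\delta$ are bounded. Any limit point $b$ satisfies $b(1)=1$, and $p(0)b(s)/(s+1)^n$ is a limit of the $a_\delta$, hence a polynomial. So $b=(s+1)^n/2^n$ and $\mu_k\to-1$. In particular, the poles of $\K_\delta$ are $O(\delta)$.

It follows that $w_\delta$ has order at most $2n$ and poles $O(\delta)$. In an output-normal realization $w_\delta(t)=\cc e^{\A t}\bb$, the matrix $e^{\A t}$ is a contraction, $|\bb|=\|w_\delta\|_{L^2}$ and $|\cc|^2=-2\operatorname{tr}\A=O(\delta)$. Thus $w_\delta\to0$ uniformly, and $|f_\delta(t)|\to|v(1-t)|$ uniformly on $(0,1)$. The response of $e^{-s}\HH_\delta$ vanishes on this interval, which gives the result.
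\end{proof}

\begin{prop}{\bf (Extremal examples)}\label{prop:ex}
For $0<\eta\le1/8$ there is $R$ such that, for all $n\ge1$ and $N\ge Rn$, the following holds with $N'=(1-5\eta)N$:
\begin{itemize}
\item[(a)] $\Gamma_s(N,n)\ge\kappa_n(N')^{n-1/2}-1$;
\item[(b)] some SISO $\G\in\Rat_N$ satisfies $d_n(\G)>0$ and $e_m(\G)\ge\big((N'/m)^{n-1/2}-1\big)d_n(\G)$ for all $n\le m<N$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{Step 1: an all-pass function with nearly the bandwidth of Proposition~\ref{prop:tail}.} Let $\omega_j=2\pi(1-\eta)j$. As $\beta\to\infty$, the Riemann sum $\sum_{j\in\mathbb Z}2\beta/(\beta^2+(\omega-\omega_j)^2)$ tends to $1/(1-\eta)$, uniformly in $\omega$. Fix $\beta$ such that it exceeds $1+\eta$. Next, let $k$ be odd and $W=\pi(1-2\eta)k$. The points $\omega_j$ with $|j|>k/2$ are at distance at least $\pi\eta k$ from $[-W,W]$. Fix $k$ so large that their terms add up to less than $\eta$ on this interval. The function
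\[
\Theta_0(s)=\prod_{|j|<k/2}\frac{s-i\omega_j-\beta}{s-i\omega_j+\beta}
\]
is all-pass of degree $k$. At $s=i\omega$, the derivative of $\log|e^s\Theta_0(s)|$ with respect to $\re s$ is one minus the truncated sum, which is negative for $|\omega|\le W$. Hence $|e^s\Theta_0(s)|\le e^{-c_1\re s}$ on a rectangle $0\le\re s\le\xi_0$, $|\im s|\le W$. Here $c_1,\xi_0>0$ depend on $\eta$ only.

Let $\nu=\lfloor(N-n)/k\rfloor$ and $\Theta(s)=\Theta_0(s/\nu)^\nu$, which has degree at most $N-n$. Put $\Omega_1=(1-3\eta)\pi N$ and $\xi=\min(\xi_0/W,\eta^2/2)$. For $R$ large, $\nu W\ge\Omega_1$, and so
\begin{equation}\label{eq:rect}
|e^s\Theta(s)|\le e^{-c_1\re s}\qquad\text{for }0\le\re s\le\xi\Omega_1,\ |\im s|\le\Omega_1 .
\end{equation}

\emph{Step 2: the error with a delay.} Let $Q(x)$ be either $L_{n-1}(x)$ or $x^{n-1}$. In both cases,
\[
\int_{-1}^1Q^2=\frac2{2n-1},\qquad|Q(x)|\le\big(|x|+|x^2-1|^{1/2}\big)^{n-1}\quad(x\in\mathbb C).
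\]
For $L_{n-1}$, the inequality follows from Laplace's formula $L_{n-1}(x)=\frac1\pi\int_0^\pi(x+\sqrt{x^2-1}\cos\varphi)^{n-1}d\varphi$. Set
\[
V(s)=\frac{Q(i\Omega_1/s)}{i^{n-1}s}=\frac{p(s)}{s^n},
\]
and define $\HH_\delta$ as in Proposition~\ref{prop:slow}. Let $\G_\delta\in\Rat_N$ be the approximation of $e^{-s}\HH_\delta$ given by Proposition~\ref{prop:proj}, and let $\varepsilon_\delta=\|\G_\delta-e^{-s}\HH_\delta\|$. Then $\varepsilon_\delta>0$ by Proposition~\ref{prop:tail}, and
\begin{equation}\label{eq:tri}
d_n(\G_\delta)\le\varepsilon_\delta,\qquad e_m(\G_\delta)\ge\dist(e^{-s}\HH_\delta,\Rat_m)-\varepsilon_\delta .
\end{equation}
Apply~\eqref{eq:contour} with $U=(-\Omega_1,\Omega_1)$, taking for $\Lambda$ the other three sides of the rectangle~\eqref{eq:rect}. Since $|\HH_\delta^\sharp|\le|V|$ for $\re s\ge0$, the first term is at most $(\pi(2n-1)\Omega_1)^{-1/2}$. On the horizontal sides, $x=i\Omega_1/s$ satisfies $|x|\le1$ and $|x^2-1|\le2\xi\le\eta^2$, so $|V|\le(1+\eta)^{n-1}/\Omega_1$. On the vertical side, $|V|\le(3/\xi)^n/\Omega_1$. The second term is thus at most
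\[
C_\eta(1+\eta)^{n-1}\Omega_1^{-1}+C_\eta(3/\xi)^ne^{-c_1\xi\Omega_1}\Omega_1^{-1/2}.
\]
As $\Omega_1\ge Rn$, one can choose $R$ independently of $n$ and $\delta$ so that
\begin{equation}\label{eq:eps}
\varepsilon_\delta\le\frac{(1+\eta)^n}{\sqrt{\pi(2n-1)\Omega_1}} .
\end{equation}

\emph{Step 3: the error without a delay.} Note that $(1+\eta)^{-n}\Omega_1^{n-1/2}>(\pi N')^{n-1/2}$. For $Q=L_{n-1}$, whose nonzero coefficients alternate in sign, $V$ is a polynomial in $1/s$ with nonnegative coefficients. Hence $v(t)\ge\ell_n\Omega_1^{n-1}t^{n-1}/(n-1)!$ for $t\ge0$. Proposition~\ref{prop:slow} and~\eqref{eq:eps} give
\[
\liminf_{\delta\to0^+}\frac{\dist(e^{-s}\HH_\delta,\Rat_n)}{\varepsilon_\delta}\ge\frac{\sqrt\pi\,\ell_n\Omega_1^{n-1/2}}{(n-1)!\,(1+\eta)^n}>\kappa_n(N')^{n-1/2},
\]
and (a) follows from~\eqref{eq:tri}.

For $Q=x^{n-1}$, one has $\HH_\delta=\Omega_1^{n-1}/(s+\delta)^n$. By Proposition~\ref{prop:tail},
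\[
\dist(e^{-s}\HH_\delta,\Rat_m)\ge\T_{\pi m}(\HH_\delta)\ \xrightarrow[\delta\to0^+]{}\ \frac{\Omega_1^{n-1}(\pi m)^{1/2-n}}{\sqrt{\pi(2n-1)}} .
\]
For small $\delta$, this exceeds $(N'/m)^{n-1/2}\varepsilon_\delta$ for all of the finitely many $m$, and~\eqref{eq:tri} gives the inequalities in (b). Taking $m=n<N'$ shows that $e_n(\G_\delta)>0$, so $d_n(\G_\delta)>0$ by Proposition~\ref{prop:io}.
\end{proof}

The answer to Problem~\ref{pb} can now be stated.

\begin{theorem}{\bf (Largest $\Htwo$ gain of input/output delays)}\label{th}
There are absolute constants $c,C>0$, and for each $0<\epsilon<1$ a constant $R_\epsilon>1$, such that the following holds for all $N>n\ge1$.
\begin{itemize}
\item[(i)] For any numbers of inputs, outputs and delays,
\[
(cN/n)^{n-1/2}\le\Gamma_s(N,n)\le\Gamma_{io}(N,n)\le(CN/n)^{n-1/2}.
\]
\item[(ii)] If $N\ge R_\epsilon n$, then, with $\kappa_n$ as in~\eqref{eq:kappa},
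\[
\kappa_n\big((1-\epsilon)N\big)^{n-1/2}\le\Gamma_s(N,n)\le\Gamma_i(N,n)\le\kappa_n\big((1+\epsilon)N\big)^{n-1/2}.
\]
\item[(iii)] Every SISO $\G\in\Rat_N$ satisfies $e_m(\G)\le(CN/m)^{n-1/2}d_n(\G)$ for $n\le m<N$. If $N\ge R_\epsilon n$, a single SISO $\G\in\Rat_N$ with $d_n(\G)>0$ satisfies, for all these $m$,
\[
\frac{e_m(\G)}{d_n(\G)}\ge\Big(\frac{(1-\epsilon)N}m\Big)^{n-1/2}-1 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (iii) combines Propositions~\ref{prop:m} and~\ref{prop:ex}(b). For (ii), use Propositions~\ref{prop:in} and~\ref{prop:ex}(a). Since $\kappa_nx^{n-1/2}\ge\sqrt x$ for $x\ge n$, the terms $\pm1$ can be replaced by factors $1\pm\eta$ when $R$ is large. As $1\le2(n-\frac12)$ and $n+2\le6(n-\frac12)$, this gives
\[
\kappa_n\big((1-7\eta)N\big)^{n-1/2}\le\Gamma_s\le\Gamma_i\le\kappa_n\Big(\frac{(1+3\eta)^6}{1-2\eta}N\Big)^{n-1/2},
\]
and it suffices to take $\eta$ small. The upper bound in (i) follows from Proposition~\ref{prop:io} and the triangle inequality. For $N\ge R_{1/2}n$, the lower bound follows from (ii) and $\kappa_n\ge n^{1-n}$. For smaller $N$, it follows from $\Gamma_s\ge1$ as soon as $c\le1/R_{1/2}$.
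\end{proof}

\begin{remark}{\bf (Values of the constant)}
For $n=1,2,3$ and $N\to\infty$, both $\Gamma_s$ and $\Gamma_i$ are asymptotic to $\pi N^{1/2}$, $\pi^2N^{3/2}$ and $\frac34\pi^3N^{5/2}$, respectively. When $n$ and $N/n$ both tend to infinity, Stirling's formula shows that they equal $\big((2\pi e+o(1))N/n\big)^{n-1/2}$.
\end{remark}

\begin{remark}{\bf (Semi-simple poles)}
The poles are assumed semi-simple in~\cite{source}, whereas the examples above have repeated poles. This makes no difference to the constants. Systems with simple poles are dense in each $\Rat_k$, and $e_m$ and $d_n$ are $1$-Lipschitz functions of $\G$.
\end{remark}

\section{Academic applications}\label{sec:app}

\paragraph{The number of states that a delay can replace}
The experiment of~\cite{source} counts the states that a delay-free model needs in order to match a delay model. For the system of Theorem~\ref{th}(iii), one has $e_m(\G)>d_n(\G)$ whenever
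\[
n\le m<(1-\epsilon)\,2^{-2/(2n-1)}N .
\]
Thus, for every large $N$, there is a system of order at most $N$ for which one state and a delay beat all delay-free models of order up to $0.24N$. There is another for which four states and a delay beat all those of order up to $0.8N$. The fraction can be brought arbitrarily close to one by taking $n$, and then $N$, large.

\paragraph{Removing a single state}
By Theorem~\ref{th}(i), the gain is at most exponential in $n$ when $N=n+1$. It can indeed be exponential:
\begin{equation}\label{eq:one}
\Gamma_s(n+1,n)\ge\frac{e^{n/e}}{3\sqrt n}-1 .
\end{equation}
To see this, take $\beta=n/e$, $\Theta(s)=(s-\beta)/(s+\beta)$ and
\[
V(s)=\sum_{j=0}^{n-1}\frac{\beta^j}{s^{j+1}},\qquad\text{so that}\qquad\Theta(s)V(s)=\frac1{s+\beta}-\frac{\beta^n}{s^n(s+\beta)} .
\]
Define $\HH_\delta$, $\G_\delta\in\Rat_{n+1}$ and $\varepsilon_\delta$ from $V$ and $\Theta$ as in Step~2 above. On $(0,1)$, the responses of the two fractions lie in $[0,1]$, because $\beta^n\le n!$. Hence~\eqref{eq:proj} gives $\lim_{\delta\to0^+}\varepsilon_\delta\le1$. On the other hand, $v(t)=\sum_{j<n}(\beta t)^j/j!\ge t^{n-1}v(1)$ on $(0,1)$. Markov's inequality for the Poisson law of mean $\beta$ gives $v(1)\ge(1-1/e)e^\beta$. Therefore $\|v\|_{L^2(0,1)}\ge e^{n/e}/(3\sqrt n)$, and~\eqref{eq:one} follows from Proposition~\ref{prop:slow} and~\eqref{eq:tri}.

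\section{Conclusion}\label{sec:con}

Theorem~\ref{th} measures how far the model structure of~\cite{source} can improve on delay-free $\Htwo$ approximation of a stable system of order $N$. At order $n$, the largest gain is $(\Theta(N/n))^{n-1/2}$, in the usual order-of-magnitude notation. A single delay already achieves it, and no number of input and output delays changes this form. For delays on one side, the leading constant is $\kappa_n$, and it is reached in the limit by slow poles combined with a Legendre numerator. Two questions are left open: the exact constant when both sides of a multivariable system are delayed, and the exact gain over delay-free models whose order is comparable to $N$.

\end{document}
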